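# The Generalized Dubovitskii-Milyutin Approach in Incomplete Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dubovitskii-Milyutin theorem for several closed cones whose duals are of the same or the opposite sense, and the set-valued multiplier rule that Khan and Tammer derive from it, have been stated for arbitrary normed spaces. We show that both are false in this generality, and we study how far beyond Banach spaces they can hold. An infinite-dimensional separable Banach space has a proper dense subspace on which they hold if and only if it is indecomposable. In the decomposable case they fail on every proper dense subspace, already for a linear objective and two linear equality constraints. They also fail on every incomplete inner product space that has an infinite-dimensional separable quotient. Nevertheless, we construct in ZFC an incomplete inner product space on which both hold for any finite number of cones and constraints.

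*Mathematics Subject Classification.* 90C29, 90C46, 90C48, 46B20, 46C15.

*Key words.* Set-valued optimization, multi-equality constraints, cones of the same sense, incomplete normed spaces, indecomposable Banach spaces.

## 1. Introduction

Let $X$, $Y$, $Z_1,\dots,Z_m$ and $W_1,\dots,W_n$ be real normed spaces, and let $Q\subset X$. Let $K\subset Y$ and $C_i\subset Z_i$ be pointed closed convex cones with nonempty interiors, and let $D_j\subset W_j$ be closed and convex. Given $F:X\rightrightarrows Y$, $G_i:X\rightrightarrows Z_i$ and $H_j:X\rightrightarrows W_j$, consider the problem $(P)$:

$$\text{minimize } F(x)\quad\text{subject to}\quad x\in Q,\quad G_i(x)\cap -C_i\ne\emptyset\ \ (i\le m),\quad H_j(x)\cap -D_j\neq\emptyset\ \ (j\le n).$$

A feasible $\bar x$ and a value $\bar y\in F(\bar x)$ form a local weak minimizer if $F(x)$ misses $\bar y-\operatorname{int}K$ for all feasible $x$ near $\bar x$.

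Each constraint $H_j$ produces a closed cone, while the classical theorem of Dubovitskii and Milyutin [5] admits only one. Khan and Tammer [9, Theorem 3.2] therefore base their multiplier rule for $(P)$ on a generalized separation theorem going back to Walczak [14] and Kotarski [12]. This theorem admits several closed cones, provided that their duals are of the same sense or of the opposite sense. In [9] both results are formulated for an arbitrary normed space $X$, and our assertions concern these formulations.

In Banach spaces the separation theorem follows from the Krein-Šmulian theorem. The argument belongs to the duality theory of Jameson [8], developed further by Bakan, Deutsch and Li [3]. The generality claimed in [9] would also cover spaces such as the continuous controls with an integral norm. We ask whether any incomplete space can be admitted, and obtain the following answers.

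1. Both results fail on **every** proper dense subspace of a separable decomposable Banach space. This includes all proper dense subspaces of $c_0$, $C[0,1]$, $\ell_p$ and $L_p[0,1]$ for $1\le p<\infty$.
2. Every infinite-dimensional separable indecomposable Banach space has a dense hyperplane on which both results hold. Such Banach spaces exist by the theorem of Gowers and Maurey [6].
3. The Hilbert space of dimension continuum has a proper dense subspace on which both results hold. Thus separability cannot be removed from the first statement.

The third statement contrasts with the Amemiya-Araki theorem [1], by which orthomodularity forces an inner product space to be complete, whether or not it is separable. The closest construction known to us is that of Pták and Weber [13], who build an incomplete inner product space with few orthogonally complemented subspaces. Here we must control the closures of subspaces in the completion, and also all closed convex cones. We use Bernstein's method of transfinite selection, a perturbation technique found in Grivaux [7], and a power series device of Klee [10].

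Section 2 reduces the question to an identity between closures. Section 3 treats separable completions, Section 4 treats inner product spaces, and Section 5 records what remains open.

## 2. Preliminaries

All spaces are real. Throughout, $E$ is the completion of $X$, bars denote closures in $E$, and $X^*$ is identified with $E^*$. For $A\subset E$ we write $[A]$ for its closed linear span, $A^\perp$ for its annihilator, and
$$A^*:=\{f\in E^*\mid f\ge0\text{ on }A\}.$$
A subspace $V$ is *dense in* a closed set $A$ if $\overline{V\cap A}=A$. Closed balls are denoted by $B(a,r)$, and $\mathfrak c:=2^{\aleph_0}$. A Banach space is *decomposable* if it is the direct sum of two closed infinite-dimensional subspaces.

**Definition 2.1.** [14] Dual cones $K_1^*,\dots,K_n^*$ are *of the same sense* if there is $c>0$ such that
$$\max_j\|f_j\|\le c\,\|f_1+\dots+f_n\|\qquad\text{for all } f_j\in K_j^*. \tag{1}$$
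They are *of the opposite sense* if $f_1+\dots+f_n=0$ for some $f_j\in K_j^*$, not all zero.

Inequality (1) is the homogeneous form of [9, Definition 2.3(a)].

**Definition 2.2.** (a) We call $X$ a *DM space* if the following holds for all $p,n\geq1$. Let $O_1,\dots,O_p\subset X$ be nonempty open convex cones, and let $K_1,\dots,K_n\subset X$ be closed convex cones whose duals are of the same or the opposite sense. If $\bigcap_iO_i\cap\bigcap_jK_j=\emptyset$, then
$$g_1+\dots+g_p+f_1+\dots+f_n=0 \tag{2}$$
for some $g_i\in O_i^*$ and $f_j\in K_j^*$, not all zero.

(b) Closed subspaces $M_1,M_2$ of $X$ form a *defective pair* if $M_1^\perp,M_2^\perp$ are of the same sense and $M_1^\perp+M_2^\perp\ne(M_1\cap M_2)^\perp$.

**Remark 2.3.** The implication (i)$\Rightarrow$(ii) of [9, Theorem 2.6], which is the one used there, says that every normed space is a DM space. For cones of the opposite sense, (2) holds trivially.

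If a quotient $X/M$ has a defective pair, then the preimages form a defective pair in $X$. Indeed, the adjoint of the quotient map is an isometry, and it carries the annihilator of each subspace onto the annihilator of its preimage.

The next lemma is the standard Banach space argument (compare [8]).

**Lemma 2.4.** *If $\Lambda_1,\dots,\Lambda_n\subset E$ are closed convex cones with duals of the same sense, then $(\bigcap_j\Lambda_j)^*=\sum_j\Lambda_j^*$.*

*Proof.* Let $B^*$ be the dual unit ball. By (1), for every $r>0$,
$$rB^*\cap\sum_j\Lambda_j^*=rB^*\cap\sum_j(\Lambda_j^*\cap crB^*),$$
and this set is weak\* compact. The Krein-Šmulian theorem shows that $\sum_j\Lambda_j^*$ is $\sigma(E^*,E)$-closed. The bipolar theorem gives the assertion. ■

**Proposition 2.5.** *Let $K_1,\dots,K_n\subset X$ be closed convex cones with duals of the same sense. The implication in Definition 2.2(a) holds for all choices of the open cones if and only if*
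$$\overline{K_1\cap\dots\cap K_n}=\overline{K_1}\cap\dots\cap\overline{K_n}. \tag{3}$$

*Proof.* Put $K_0:=\bigcap_jK_j$. If (3) holds, Lemma 2.4 gives $K_0^*=\sum_jK_j^*$. If also $K_0\cap\bigcap_iO_i=\emptyset$, the classical theorem [5] gives $g_i\in O_i^*$ and $f\in K_0^*$, not all zero, with $f+\sum_i g_i=0$. Decomposing $f$ yields (2).

Conversely, let $z\in\bigcap_j\overline{K_j}\setminus\overline{K_0}$, and choose $\ell\in K_0^*$ with $\ell(z)<0$. The nonempty open cone $O:=\{x\in X\mid\ell(x)<0\}$ misses $K_0$, and $O^*=-\mathbb R_+\ell$. Equation (2) becomes $\lambda\ell=\sum_jf_j$ with $\lambda\ge0$. Evaluation at $z$ gives $\lambda=0$, and then every $f_j$ vanishes by (1). ■

Identity (3) is the closed intersection property of [3], taken in the completion.

We now recall the multiplier rule. The contingent cone $T(\Omega,\bar x)$ consists of those $x$ for which $\bar x+\tau_kx_k\in\Omega$ for some $\tau_k\downarrow0$ and $x_k\to x$. The cone $IT(\Omega,\bar x)$ consists of those $x$ for which this holds eventually for all such sequences. We have $y\in D_lF(\bar x,\bar y)(x)$ if for all such sequences there are $y_k\to y$ with $\bar y+\tau_ky_k\in F(\bar x+\tau_kx_k)$ eventually.

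Put $\Omega_j:=\{x\mid H_j(x)\cap-D_j\ne\emptyset\}$. The hypotheses of [9, Theorem 3.2] are the following.

- **(H1)** The pair $(\bar x,\bar y)$ is a local weak minimizer, $\bar z_i\in G_i(\bar x)\cap-C_i$, and $L\subset IT(Q,\bar x)$ is a nonempty open convex cone.
- **(H2)** The sets $\Omega_j$ are optimally positioned, that is, $T(\bigcap_j\Omega_j,x)=\bigcap_jT(\Omega_j,x)$ at each common point $x$. The cones $M_j:=T(\Omega_j,\bar x)$ are nontrivial and convex, with duals of the same or the opposite sense.
- **(H3)** The maps $F$ and $G_i$ have nonempty values. The derivatives $A_0:=D_lF(\bar x,\bar y)$ and $A_i:=D_lG_i(\bar x,\bar z_i)$ have convex graphs. For $0\le i\le m$ and each open cone $O$, the set $\{x\mid A_i(x)\cap O\ne\emptyset\}$ is an open cone.

Put $\Theta_0:=K$ and $\Theta_i:=T(C_i,-\bar z_i)$. The conclusion is that there are $s\in L^*$, $u_i\in\Theta_i^*$ and $v_j\in M_j^*$, not all zero, such that $u_i(\bar z_i)=0$ for $i\ge1$ and
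$$\sum_{i=0}^m u_i(y_i)\ \ge\ s(x)+\sum_{j=1}^nv_j(x)\qquad\text{for all }x\in X,\ y_i\in A_i(x). \tag{4}$$
We say that *the multiplier rule holds on $X$* if (H1)–(H3) always imply this conclusion.

**Proposition 2.6.** (a) *Assume* (H1)–(H3). *If the $M_j^*$ are of the opposite sense, or if the $M_j$ satisfy* (3), *then the above multipliers exist. In particular, the multiplier rule holds on every DM space.*

(b) *If $X$ has a defective pair, then $X$ is not a DM space. Moreover, the multiplier rule fails on $X$ for a continuous linear objective and two continuous linear equality constraints.*

*Proof.* (a) We follow the scheme of [9]. The condition $u_i(\bar z_i)=0$ is automatic, because $\pm\bar z_i\in\Theta_i$. The common domain of the $A_i$ is open by (H3). We may assume that it is nonempty, since otherwise (4) is void and any nonzero $u_0\in K^*$ will do.

Consider the open convex cones
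$$O_i:=\{x\mid A_i(x)\cap-\operatorname{int}\Theta_i\neq\emptyset\}.$$
If some $O_i$ is empty, we obtain $u_i\ne0$ by separating the range of $A_i$ from $-\operatorname{int}\Theta_i$, and we let the other multipliers be zero. Assume then that all the $O_i$ are nonempty.

Suppose that $x\in L\cap\bigcap_iO_i\cap\bigcap_jM_j$. By (H2) there are $\tau_k\downarrow0$ and $x_k\to x$ with $\bar x+\tau_kx_k\in\bigcap_j\Omega_j$. Since $-\operatorname{int}\Theta_i=IT(-C_i,\bar z_i)$ for $i\geq1$, the definitions of $IT$ and $D_l$ show that these points are eventually feasible and have a value in $\bar y-\operatorname{int}K$. This contradicts (H1).

The intersection is therefore empty. Remark 2.3 or Proposition 2.5 gives a nontrivial relation
$$s+\sum_ig_i+\sum_jv_j=0,\qquad s\in L^*,\ g_i\in O_i^*,\ v_j\in M_j^*.$$
The convex cone $\{(y,g_i(x))\mid y\in A_i(x)\}$ misses $(-\operatorname{int}\Theta_i)\times(-\infty,0)$. Separation gives a nonzero $(u_i,\mu_i)\in\Theta_i^*\times\mathbb R_+$ with $u_i(y)+\mu_ig_i(x)\ge0$ on the graph of $A_i$. Since $O_i\ne\emptyset$, we have $\mu_i>0$, and we normalize to $\mu_i=1$. Summation gives (4).

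If $s$ and all $u_i,v_j$ vanished, the $g_i$ would be nonnegative on a nonempty open set and would sum to zero. They would then vanish too, contradicting nontriviality.

(b) Take $\ell\in(M_1\cap M_2)^\perp\setminus(M_1^\perp+M_2^\perp)$. By (1), the equation
$$\lambda\ell=v_1+v_2,\qquad \lambda\in\mathbb R,\ v_j\in M_j^\perp, \tag{5}$$
has only the zero solution. Hence the cones $\{\ell<0\}$, $M_1$ and $M_2$ violate Definition 2.2(a).

In $(P)$ take $Q=L=X$, $K=C_1=\mathbb R_+$, $F(x)=\{\ell(x)\}$, and the inactive constraint $G_1(x)=\{\ell(x)-1\}$. Let $H_j:X\to X/M_j$ be the quotient map, and let $D_j=\{0\}$.

The feasible set is $M_1\cap M_2$, so $(0,0)$ is a minimizer. Closed subspaces are optimally positioned, and neither member of a defective pair can be $\{0\}$ or $X$. Thus (H1)–(H3) hold. Any multipliers have $s=0$ and $u_1=0$, and (4) reduces to (5) with $\lambda=u_0$. So all multipliers vanish. ■

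## 3. Generalized Dubovitskii-Milyutin approach in separable spaces

The main result of this section is the following.

**Theorem 3.1.** *Let $E$ be an infinite-dimensional Banach space.*

(a) *If $E$ is separable and decomposable, then every proper dense subspace of $E$ has a defective pair.*

(b) *If $E$ is indecomposable and has a dense subset of cardinality at most $\mathfrak c$, then some dense hyperplane of $E$ is a DM space.*

The proof rests on four auxiliary results. The first uses a triangular series of rank-one operators, as in [7].

**Lemma 3.2.** *Let $L_1,L_2\subset E$ be closed separable infinite-dimensional subspaces, let $0\neq z\in E$, and let $0<\delta<1$. There is an operator $R$ on $E$ with $\|R-\mathrm{Id}\|\le\delta$ and $Rz=z$ such that $X$ is dense in $RL_1$ and in $RL_2$.*

*Proof.* List in one sequence the nonempty members of countable bases for the topologies of $L_1$ and $L_2$. Choose $a_k$ in the $k$-th set and outside $\operatorname{span}\{z,a_1,\dots,a_{k-1}\}$. Choose $\varphi_k\in E^*$ vanishing on this span, with $\varphi_k(a_k)=1$.

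Since $X$ is dense, we can successively choose $w_k\in E$ with
$$\|\varphi_k\|\,\|w_k\|\le2^{-k}\delta,\qquad a_k+\sum_{i<k}\varphi_i(a_k)w_i+w_k\in X.$$
Put $Re:=e+\sum_k\varphi_k(e)w_k$. Then $\|R-\mathrm{Id}\|\le\delta$, so $R$ is invertible. Also $Rz=z$ and $Ra_k\in X$ for all $k$. The sequence $(a_k)$ contains a dense subset of each $L_j$, which proves the claim. ■

**Lemma 3.3.** *Let $X$ be dense in each of the closed subspaces $N_1,N_2\subset E$. Suppose that $N_1+N_2=E$ and $N_1\cap N_2=\mathbb Rz$ with $z\notin X$. Then the subspaces $M_j:=X\cap N_j$ form a defective pair.*

*Proof.* We have $M_j^\perp=N_j^\perp$. By the open mapping theorem there is $c>0$ such that each $e\in E$ equals $e_1+e_2$ with $e_j\in N_j$ and $\|e_j\|\le c\|e\|$. For $f_j\in N_j^\perp$,
$$f_1(e)=(f_1+f_2)(e_2),\qquad f_2(e)=(f_1+f_2)(e_1),$$
and (1) follows. Finally, $M_1\cap M_2=\{0\}$ has annihilator $E^*$, whereas every element of $M_1^\perp+M_2^\perp$ vanishes at $z$. ■

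The next result is the common basis of our two positive constructions.

**Proposition 3.4.** *Suppose that the following conditions hold.*

(S1) *If $\Lambda\subset E$ is a closed convex cone and $X$ is dense in $[\Lambda]$, then $X$ is dense in $\Lambda$.*

(S2) *If $X$ is dense in each of two closed subspaces $N_1,N_2$ with $N_1+N_2=E$, then $X$ is dense in $N_1\cap N_2$.*

*Then $X$ is a DM space.*

*Proof.* Let $\Lambda_1,\dots,\Lambda_n\subset E$ be closed convex cones with duals of the same sense, and suppose that $X$ is dense in each of them. By Proposition 2.5 it suffices to prove that $X$ is dense in their intersection.

Let first $n=2$, and put $N_j:=[\Lambda_j]$. Then $X$ is dense in $N_j$. We claim that
$$N_1+N_2=E,\qquad[\Lambda_1\cap\Lambda_2]=N_1\cap N_2. \tag{6}$$

For $f\in E^*$ put $\eta:=\max_j\|f|_{N_j}\|$. The Hahn-Banach theorem gives $f_j\in N_j^\perp$ with $\|f-f_j\|\le\eta$. Applying (1) to $f_1$ and $-f_2$ gives $\|f_1\|\le2c\eta$, so $\|f\|\le(2c+1)\eta$. Thus the addition map $N_1\times N_2\to E$ has an adjoint that is bounded below, and it is therefore onto.

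Now let $f$ vanish on $\Lambda_1\cap\Lambda_2$. By Lemma 2.4 we can write $f=f_1+f_2$ and $-f=f_1'+f_2'$ with $f_j,f_j'\in\Lambda_j^*$. Adding these equations and using (1) gives $f_j'=-f_j$. Hence $f_j$ vanishes on $N_j$, and $f$ vanishes on $N_1\cap N_2$. This proves (6).

By (S2) and (6), $X$ is dense in $[\Lambda_1\cap\Lambda_2]$. By (S1), it is dense in $\Lambda_1\cap\Lambda_2$.

For $n>2$, induction shows that $X$ is dense in $\Lambda:=\bigcap_{j<n}\Lambda_j$. Lemma 2.4 gives $\Lambda^*=\sum_{j<n}\Lambda_j^*$. So $\Lambda^*$ and $\Lambda_n^*$ are of the same sense, and the case of two cones applies. ■

Formula (6) extends the familiar finite-dimensional fact that transversal cones meeting only at the origin are subspaces (see [4, Section 3]).

Let $\mathcal D(E)$ denote the family of nonempty separable bounded closed convex subsets of $E$. The following selection lemma adapts the analytic curve used in [10].

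**Lemma 3.5.** *Let $\Delta\in\mathcal D(E)$, let $\aleph_0\le\kappa<\mathfrak c$, and let $V\subset E$ be a subspace of algebraic dimension at most $\kappa$. Let $\mathcal P$ be a family of at most $\kappa$ bounded operators on $E$ such that $\pi(\Delta)$ has infinite-dimensional span for each $\pi\in\mathcal P$. Then some $x\in\Delta$ satisfies $\pi x\notin\pi(V)$ for all $\pi\in\mathcal P$.*

*Proof.* Let $(d_k)_{k\ge0}$ be dense in $\Delta$, and put
$$x(t):=(1-t)\sum_{k\ge0}t^kd_k\in\Delta,\qquad0<t<1.$$
Fix $\pi\in\mathcal P$ and a finite-dimensional subspace $V_0\subset V$. Some $\pi d_k$ lies outside $\pi(V_0)$. So there is $h\in E^*$ vanishing on $\pi(V_0)$ for which the power series $\sum_kh(\pi d_k)t^k$ is not identically zero. Hence $\pi x(t)\in\pi(V_0)$ for at most countably many $t$.

The space $V$ is a union of at most $\kappa$ finite-dimensional subspaces. Altogether at most $\kappa$ values of $t$ are excluded, and any other value will do. ■

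*Proof of Theorem 3.1.* (a) Let $X$ be a proper dense subspace, and take $z\in E\setminus X$. Write $E=E_0\oplus E_2$ with closed infinite-dimensional summands, labelled so that the component $z_0$ of $z$ in $E_0$ is nonzero. If $E_1$ is a closed complement of $\mathbb Rz_0$ in $E_0$, then
$$E=\mathbb Rz\oplus E_1\oplus E_2.$$
Apply Lemma 3.2 to $L_j:=\mathbb Rz\oplus E_j$ for $j=1,2$. The subspaces $N_j:=RL_j$ satisfy the assumptions of Lemma 3.3.

(b) Each member of $\mathcal D(E)$ is the closure of a sequence, and $|E|=\mathfrak c$. So we can list the members with infinite-dimensional span as $(\Delta_\alpha)_{\alpha<\mathfrak c}$. Fix $z\neq0$. By Lemma 3.5 with $\mathcal P=\{\mathrm{Id}\}$, choose recursively
$$x_\alpha\in\Delta_\alpha\setminus\operatorname{span}\big(\{z\}\cup\{x_\beta\mid\beta<\alpha\}\big).$$
These vectors together with $z$ are linearly independent. Let $X$ be the kernel of a linear functional that equals $1$ at $z$ and vanishes at every $x_\alpha$.

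Let $\Lambda$ be a closed convex set with infinite-dimensional span, let $a\in\Lambda$, and let $r>0$. The set $\Lambda\cap B(a,r)$ has the same span as $\Lambda$. It therefore contains some $\Delta_\alpha$, and so it meets $X$. Thus $X$ is dense in every such $\Lambda$, and in particular in $E$.

A finite-dimensional subspace in which $X$ is dense is contained in $X$. Together with the preceding paragraph, this proves (S1).

In (S2), only the case $\dim(N_1\cap N_2)<\infty$ remains. Let $N_1'$ be a closed complement of $N_1\cap N_2$ in $N_1$. Then $E=N_1'\oplus N_2$. Since $E$ is indecomposable, one of $N_1,N_2$ is finite-dimensional and hence lies in $X$. So $N_1\cap N_2\subset X$. Proposition 3.4 completes the proof. ■

Combining Theorem 3.1 with Proposition 2.6 gives the announced characterization.

**Corollary 3.6.** *For an infinite-dimensional separable Banach space $E$, the following are equivalent.*

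(i) *$E$ is indecomposable.*

(ii) *Some proper dense subspace of $E$ is a DM space.*

(iii) *The multiplier rule holds on some proper dense subspace of $E$.*

**Remark 3.7.** Theorem 3.1(b) applies to the separable reflexive space of Gowers and Maurey [6], and to Koszmider's indecomposable space of continuous functions [11].

Being a DM space is not determined by the completion. Argyros and Felouzis [2] construct a separable hereditarily indecomposable space $E$ with a quotient isomorphic to $\ell_2$. One dense hyperplane of $E$ is a DM space by Theorem 3.1(b). The preimage of a dense hyperplane of the quotient is not, by Theorem 3.1(a) and Remark 2.3.

We close the section with an explicit counterexample to [9, Theorems 2.6 and 3.2].

**Example 3.8.** Let $X$ be the space of finitely supported sequences with the $\ell_2$ norm, and put $\varphi_k(x):=x_{k+1}-\frac12x_k$ for $k\ge1$. In $\ell_2$ define
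$$N_1:=\bigcap_{k\text{ odd}}\ker\varphi_k,\qquad N_2:=\bigcap_{k\text{ even}}\ker\varphi_k.$$
Truncation after an even index preserves $N_1$, and truncation after an odd index preserves $N_2$. Hence $M_j:=X\cap N_j$ is dense in $N_j$, and $M_j^\perp$ is the closed span of the corresponding $\varphi_k$. The triangle inequality gives
$$\tfrac12\|a\|_2\le\Big\|\sum_ka_k\varphi_k\Big\|\le\tfrac32\|a\|_2,$$
so (1) holds with $c=3$.

The equations $x_{k+1}=x_k/2$ have no nonzero solution in $X$. Thus $0$ minimizes $\ell(x):=x_1$ on $M_1\cap M_2$. However, every $\varphi_k$ vanishes at $(2^{-k})\in\ell_2$, while $\ell$ does not. So (5) has only the zero solution.

## 4. Generalized Dubovitskii-Milyutin approach in inner product spaces

By Theorem 3.1(a), a separable inner product space is a DM space only if it is complete. We now extend this to many nonseparable spaces, and show that it is false for some.

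**Theorem 4.1.** (a) *Every incomplete inner product space with an infinite-dimensional separable quotient has a defective pair.*

(b) *If $|\Gamma|=\mathfrak c$, then $\ell_2(\Gamma)$ has a proper dense subspace that is a DM space. The multiplier rule holds on this subspace.*

Part (a) covers every incomplete inner product space with an orthonormal basis: factor out the closed span of all basis vectors outside a countably infinite set.

We prepare the proof of (b) with two lemmas, the first of which is standard.

**Lemma 4.2.** *Let $V$ be a dense subspace of a normed space $N$, and let $\pi$ be a bounded finite-rank operator defined on $N$. Then $\pi(V)=\pi(N)$, and $V$ is dense in $\ker\pi$.*

*Proof.* The subspace $\pi(V)$ is dense in the finite-dimensional space $\pi(N)$, so the two coincide. Choose a linear right inverse $J:\pi(N)\to V$. Then $\mathrm{Id}-J\pi$ is a continuous projection onto $\ker\pi$ that maps $V$ into $V$. ■

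Let $E=\ell_2(\Gamma)$. For $\Sigma\subset\Gamma$, let $c_{00}(\Sigma)$ be the span of the unit vectors $e_\gamma$ with $\gamma\in\Sigma$. Let $\mathcal Z$ be the family of closed separable infinite-dimensional subspaces of $E$. For $Z\in\mathcal Z$, let $\pi_Z$ be the orthogonal projection onto $Z$, and let $\operatorname{supp}Z$ be the union of the supports of its elements, which is countable. Put
$$U_Z:=Z^\perp+c_{00}(\Gamma).$$
A *restriction* is a pair $(Z,\gamma)\in\mathcal Z\times\Gamma$. A subspace $V$ *obeys* it if
$$v(\gamma)=0\qquad\text{for all }v\in V\cap U_Z.$$

Restrictions will force any two closed subspaces of infinite codimension in $X$ into a common closed hyperplane. The next lemma shows that they still leave enough room to make $X$ dense and to secure (S1).

**Lemma 4.3.** *Let $V\subset E$ have algebraic dimension less than $\mathfrak c$ and obey a set $\mathcal R$ of fewer than $\mathfrak c$ restrictions. Let $\Delta\in\mathcal D(E)$ and $N:=[\Delta]$. Assume one of the following.*

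(i) *$V$ is dense in $N$.*

(ii) *$N=\ell_2(\Sigma)$, where $\operatorname{supp}Z\subset\Sigma$ whenever $(Z,\gamma)\in\mathcal R$ and $\gamma\in\Sigma$.*

*Then there is $x\in\Delta$ such that $V+\mathbb Rx$ obeys $\mathcal R$.*

*Proof.* The subspace
$$V':=V+c_{00}\Big(\bigcup_{(Z,\gamma)\in\mathcal R}\operatorname{supp}Z\Big)$$
has algebraic dimension less than $\mathfrak c$. For every $(Z,\gamma)\in\mathcal R$ we have $\pi_Z(V+U_Z)\subset\pi_Z(V')$. By Lemma 3.5 we can therefore choose $x\in\Delta$ such that
$$x\notin V+U_Z\qquad\text{whenever }(Z,\gamma)\in\mathcal R\text{ and }\dim\pi_Z(N)=\infty.$$
For these restrictions, $(V+\mathbb Rx)\cap U_Z=V\cap U_Z$, so they are still obeyed.

Now let $(Z,\gamma)\in\mathcal R$ with $\dim\pi_Z(N)<\infty$. We claim that
$$x=y+w\qquad\text{with } y\in V,\quad w\in U_Z,\quad w(\gamma)=0. \tag{7}$$

In case (i), apply Lemma 4.2 to $V\cap N$ and $\pi_Z|_N$. It gives $y\in V\cap N$ with $\pi_Zy=\pi_Zx$. It also shows that $w:=x-y\in N\cap Z^\perp$ is a limit of elements of $V\cap Z^\perp$. These elements vanish at $\gamma$, and hence so does $w$.

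In case (ii), we have $\gamma\notin\Sigma$, since otherwise $Z\subset N$ and $\pi_Z(N)$ would be infinite-dimensional. Thus $x(\gamma)=0$. Lemma 4.2 gives $\pi_Z(N)=\pi_Z(c_{00}(\Sigma))$, so $x\in U_Z$. We take $y=0$ and $w=x$.

This proves (7). If $v\in V$ and $v+\lambda x\in U_Z$, then $v+\lambda y\in V\cap U_Z$. Consequently
$$(v+\lambda x)(\gamma)=(v+\lambda y)(\gamma)+\lambda w(\gamma)=0.\qquad■$$

*Proof of Theorem 4.1.* (a) Let $M$ be a closed subspace of $X$ such that $X/M$ is separable and infinite-dimensional. The completion of $X/M$ is isometric to the orthogonal complement $Z$ of $\overline M$ in $E$. So $Z$ is a separable infinite-dimensional Hilbert space.

If $M$ is complete, then $X/M$ is incomplete, because $X$ is. In this case Theorem 3.1(a) and Remark 2.3 apply.

Otherwise take $z\in\overline M\setminus X$, and apply Lemma 3.2 with $L_1=L_2=\mathbb Rz\oplus Z$. The operator $\mathrm{Id}+(R-\mathrm{Id})\pi_Z$ is invertible, fixes $\overline M$ pointwise, and agrees with $R$ on $Z$. Hence $E=\overline M\oplus RZ$. Lemma 3.3 applies to $N_1:=\overline M$ and $N_2:=\mathbb Rz\oplus RZ$.

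(b) *Construction.* Since $|E|=\mathfrak c^{\aleph_0}=\mathfrak c$, there are $\mathfrak c$ tasks of the following three kinds:

- pairs $(Z,Z')\in\mathcal Z^2$;
- balls $B(a,r)$ with $r>0$;
- sets $\Delta\in\mathcal D(E)$.

List them in a sequence of length $\mathfrak c$ in which each task occurs cofinally often. We construct increasing subspaces $V_\alpha$ and increasing sets of restrictions $\mathcal R_\alpha$, for $\alpha<\mathfrak c$, with three properties. The space $V_\alpha$ obeys $\mathcal R_\alpha$. Both $\dim V_\alpha$ and $|\mathcal R_\alpha|$ are at most $|\alpha|+\aleph_0$. Each $\gamma$ occurs in at most two restrictions.

Start with $V_0=\{0\}$ and $\mathcal R_0=\emptyset$, and take unions at limit stages. The step from $\alpha$ to $\alpha+1$ depends on the task.

1. For a pair $(Z,Z')$, choose $\gamma$ that occurs neither in $\mathcal R_\alpha$ nor in the support of an element of $V_\alpha$. This excludes at most $|\alpha|+\aleph_0$ coordinates. Add the restrictions $(Z,\gamma)$ and $(Z',\gamma)$, which $V_\alpha$ obeys trivially.

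2. For a ball $B(a,r)$, choose a countable set $\Sigma\supset\operatorname{supp}a$ with the closure property in Lemma 4.3(ii). Such a set is obtained in countably many steps, since each coordinate requires adding at most two countable sets. Use the lemma to adjoin a point of $B(a,r)\cap\ell_2(\Sigma)$ to $V_\alpha$.

3. For a set $\Delta$, use Lemma 4.3(i) to adjoin a point of $\Delta$ if $V_\alpha$ is dense in $[\Delta]$. Otherwise change nothing.

Put $X:=\bigcup_{\alpha<\mathfrak c}V_\alpha$. This space obeys all the restrictions, and it is dense by step 2. It is proper, because a restriction $(Z,\gamma)$ excludes the vector $e_\gamma\in U_Z$.

*Verification of* (S1). First, $X$ meets every $\Delta\in\mathcal D(E)$ such that $X$ is dense in $[\Delta]$. Indeed, $\mathfrak c$ has uncountable cofinality, so a countable dense subset of $X\cap[\Delta]$ lies in some $V_\alpha$. The task $\Delta$ recurs after that stage, and step 3 then adds a point of $\Delta$.

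Now let $\Lambda$ be a closed convex cone such that $X$ is dense in $[\Lambda]$. Fix $a\in\Lambda$ and $r>0$. Starting from $S_0:=\{a\}$, choose countable sets $S_k\subset\Lambda$ and $S_k'\subset X\cap[\Lambda]$ with
$$S_k\subset[S_k'],\qquad S_k'\subset[S_{k+1}].$$
Put $S:=\bigcup_kS_k$. Then $[S]=[\bigcup_kS_k']$, so $X$ is dense in $[S]$. The set
$$\Delta:=\overline{\operatorname{conv}}\,S\cap B(a,r)$$
belongs to $\mathcal D(E)$. It contains $a$ and an initial piece of the segment from $a$ to each point of $S$, so $[\Delta]=[S]$. Therefore $X$ meets $\Delta\subset\Lambda\cap B(a,r)$. This proves (S1).

*Verification of* (S2). Let $X$ be dense in the closed subspaces $N_1$ and $N_2$, with $N_1+N_2=E$. Suppose that both have infinite codimension, and choose $Z,Z'\in\mathcal Z$ with $Z\subset N_1^\perp$ and $Z'\subset N_2^\perp$. By step 1, a single coordinate functional vanishes on both $X\cap N_1$ and $X\cap N_2$. By density it vanishes on $N_1+N_2=E$, which is impossible.

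So one of the subspaces, say $N_2$, has finite codimension. Lemma 4.2, applied to $X\cap N_1$ and the natural map $N_1\to E/N_2$, shows that $X$ is dense in $N_1\cap N_2$.

Propositions 3.4 and 2.6(a) complete the proof. ■

**Remark 4.4.** By part (a) and Proposition 2.6(b), the inner product space constructed in part (b) has no infinite-dimensional separable quotient. The construction uses no set-theoretic assumption beyond ZFC.

## 5. Concluding Remarks

The multiplier rule of [9] is correct when $X$ is a Banach space. In an arbitrary normed space it becomes correct once identity (3) is required of the contingent cones $M_j$. This identity is automatic if one of these cones is complete, since the intersection of the closures then lies in $X$. The primal optimality conditions of [9] do not use separation, and our counterexamples do not concern them.

For separable completions, Corollary 3.6 determines exactly when some incomplete space can be admitted without an additional hypothesis. Theorem 4.1 shows that this criterion does not extend to nonseparable completions, and we have not classified those. In particular, we do not know whether every nonseparable Hilbert space has a proper dense DM subspace.
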